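\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\hA}{\hat A}
\newcommand{\bq}{\bar q}

\title{How many areas can share one variance estimate in a plug-in empirical Bayes confidence interval?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest empirical Bayes confidence interval inserts an estimate of the model variance $A$ into the interval that would be exact if $A$ were known. Existing repairs of its coverage either estimate $A$ separately for each area or abandon the plug-in form. We ask when one estimate can give at least nominal coverage, in finite samples and for every $A$, to a whole group of areas. For the Fay--Herriot model with $m$ areas and $p$ covariates, this is possible, other than by returning the direct interval, if and only if the effective size of the group is less than $2(m-p-2)$. Thus area-specific estimates need $m\ge p+3$, whereas a non-area-specific estimate needs $m\ge p+5$, whatever the leverages, sampling variances and confidence level. We also show that the single adjustment factor $A^2$ gives at least nominal coverage for every $A\ge0$, every linear combination of area means and every level from 50\% to 99\%, once $m-p$ exceeds a bound that depends only on the ratio of the sampling variances. Every smaller power fails.
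\end{abstract}

\section{Introduction}
Small area estimates are published with a confidence interval for each area, often computed from the model of Fay and Herriot (1979). For $i=1,\ldots,m$,
\begin{align}
{\rm Level\ 1:}\ & y_i\mid\theta_i\stackrel{ind.}{\sim}N(\theta_i,D_i);\notag\\
{\rm Level\ 2:}\ & \theta_i\stackrel{ind.}{\sim}N(x_i'\beta,A).\label{FH}
\end{align}
The $D_i$ are known, while $\beta\in\mathbb R^p$ and $A$ are not. Put $X=(x_1,\ldots,x_m)'$, $D={\rm diag}(D_i)$, $V=AI+D$ and $P=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}$. Let $h_i=x_i'(X'X)^{-1}x_i$ be the leverage of area $i$, and let $z=z_{\alpha/2}$.

The best linear unbiased predictor (BLUP) of $\theta$ is $\hat\theta(A)=y-DPy$. For $\ell\ne0$, the mean squared error of $\ell'\hat\theta(A)$ is $M_\ell(A)=\ell'(D-DPD)\ell$. For the $i$th area it equals $g_{1i}(A)+g_{2i}(A)$, where $g_{1i}=AB_i$, $g_{2i}=B_i^2x_i'(X'V^{-1}X)^{-1}x_i$ and $B_i=D_i/(A+D_i)$. An estimator $\hA$ gives the \emph{plug-in intervals}
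\begin{align}
I_\ell(\hA)&:\ \ell'\hat\theta(\hA)\pm z\sqrt{M_\ell(\hA)},\notag\\
I_i(\hA)&:\ \hat\theta_i(\hA)\pm z\sqrt{g_{1i}(\hA)+g_{2i}(\hA)}.\label{plug}
\end{align}
These are the posterior intervals under one fitted prior that is flat in $\beta$. Dropping $g_{2i}$ gives the Cox-type interval $I_i^{Cox}(\hA)$ (Cox 1975). At $\hA=\infty$, both $I_i$ and $I_i^{Cox}$ become the direct interval $y_i\pm z\sqrt{D_i}$. Following Morris (1983), we call an interval \emph{valid} if its coverage probability under (\ref{FH}) is at least $1-\alpha$ for all $\beta$ and all $A\ge0$.

With the usual estimators of $A$, plug-in intervals under-cover. Yoshimori and Lahiri (2014) reduced the coverage error of $I_i^{Cox}$ to $O(m^{-3/2})$ at each fixed $A>0$ by multiplying the residual likelihood $L_{RE}(A)$ by an area-specific adjustment factor. Their existence condition is $m>(p+4)/(1-h_i)$. Hirose (2017) obtained the same accuracy for $I_i$, under $m>p+4$, with the factor
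\begin{equation}
A^{(1+z^2)/4}(A+D_i)^{(7-z^2)/4}.\label{hir}
\end{equation}
To have a single estimate for the single parameter $A$, that paper then removes the second part of (\ref{hir}) and adds a correction term under the square root in (\ref{plug}). The corrected interval can be longer than the direct one, in which case the area-specific estimate is used again. Area-specific choices also appear in the factor $(A+D_i)^2$ for naive mean squared error estimation (Hirose 2016) and in the matching priors of Sen et al.\ (2025). All these coverage and bias results are asymptotic, with $A>0$ fixed and $h_i=O(m^{-1})$.

Finite-sample guarantees exist for intervals of other forms. Qiu et al.\ (2018) treat equal sampling variances and a common mean. Burris and Hoff (2020) obtain exact coverage by fitting a separate prior for each area, with intervals that are not always shorter than the direct one. See Casella and Hwang (2012) for earlier work.

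The literature has treated area-specific estimation as a matter of computation and interpretation. We ask whether it is ever \emph{necessary}, and so whether the following properties can hold together.

\medskip\noindent{\bf Desired properties}
\begin{description}
\item[(i)] The interval is valid, with no remainder term;
\item[(ii)] It is shorter than the direct interval in every sample;
\item[(iii)] It has the plug-in form (\ref{plug}), with no correction or calibration;
\item[(iv)] All areas use the same estimate of $A$;
\item[(v)] The leverages may be arbitrarily close to one.
\end{description}

We show that they can if and only if $m\ge p+5$. Without (iv), the condition is $m\ge p+3$. Both follow from a criterion for an arbitrary group of areas. Dimension five is familiar from loss estimation (Johnstone 1988; Lu and Berger 1989). Our proofs use two tools of that theory, the identity of Stein (1981) and the limiting Bayes argument of Blyth (1951).

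The following conditions are assumed throughout. We write $n=m-p$.

\medskip\noindent{\bf Regularity conditions}
\begin{description}
\item[R1] ${\rm rank}(X)=p<m$, where $p=0$ is allowed, and $h_i<1$ for all $i$;
\item[R2] $0<D_{\min}\le D_i\le D_{\max}<\infty$, where $D_{\min}$ and $D_{\max}$ are the extreme sampling variances;
\item[R3] $\hA$ is measurable, takes values in $[0,\infty]$, and satisfies $\hA(y+X\beta)=\hA(y)$ for all $\beta$.
\end{description}
Under R1, property (ii) holds whenever $\hA$ is finite.

\section{Valid plug-in intervals based on a shared variance estimate}

Let $K$ be an $m\times n$ matrix with $K'X=0$ and $K'K=I_n$. Its $i$th row $K_i'$ satisfies $|K_i|^2=1-h_i$. Put $v_i=K_i/\sqrt{1-h_i}$. We define the \emph{effective size} of a nonempty group $G\subset\{1,\ldots,m\}$ by
\begin{equation}
N(G)=\max\Big\{\sum_{i\in G}\omega_i:\ \omega_i\ge0,\ \sum_{i\in G}\omega_iv_iv_i'\preceq I_n\Big\}.\label{N}
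\end{equation}
It depends only on $X$ and $G$. It equals the number of areas in $G$ when their least squares residuals correspond to orthogonal vectors $K_i$.

\begin{thm}\label{t1}{\rm
Fix $\alpha\in(0,1)$ and a group $G$.
\begin{enumerate}
\item[(1)] If $N(G)<2(m-p-2)$, there is a smooth even estimator with $0<\hA<\infty$ such that $I_i(\hA)$ is valid for every $i\in G$.
\item[(2)] If $N(G)\ge2(m-p-2)$, and $I_i(\hA)$ has coverage at least $1-\alpha$ for every $i\in G$ and all sufficiently large $A$, then $\hA=\infty$ almost surely.
\end{enumerate}}
\end{thm}

All proofs are given in Appendix A. Informally, when $A$ is large, area $i$ gains coverage from shrinkage only in samples whose residual vector has a large component along $v_i$. An area-specific estimator can shrink mainly in those samples. A shared estimator must divide its shrinkage among competing directions, and $N(G)$ counts them.

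A single area has $N(G)=1$. For the group of all areas, taking traces in (\ref{N}) gives $N(G)\le n$, with equality at $\omega_i=1-h_i$. Hence we have the following.

\begin{col}\label{c1}{\rm
For any sampling variances, leverages and level, valid intervals $I_i$ that are always shorter than the direct interval can be obtained
\begin{enumerate}
\item[(a)] from area-specific estimators if and only if $m\ge p+3$;
\item[(b)] from one non-area-specific estimator if and only if $m\ge p+5$;
\item[(c)] when $p=0$, from one estimator shared by $G$ if and only if $G$ has at most $2m-5$ areas.
\end{enumerate}}
\end{col}

For example, among four areas with no covariates, any three can share an estimate, but the four cannot.

For the Cox-type interval, let $N^{Cox}(G)$ be defined by (\ref{N}) with $v_i=K_i$.

\begin{thm}\label{t2}{\rm
Replace $I_i$ by $I_i^{Cox}$ and $N$ by $N^{Cox}$. Then Theorem \ref{t1}(2) remains true. Theorem \ref{t1}(1) remains true if $h_i<1/2$ for all $i\in G$.}
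\end{thm}

A single area has $N^{Cox}=1/(1-h_i)$. For the group of all areas, $\omega_i=1$ gives $N^{Cox}\ge m$, with equality if all leverages equal $p/m$.

\begin{col}\label{c2}{\rm
\begin{enumerate}
\item[(a)] If $(m-p-2)(1-h_i)\le1/2$, the only valid Cox-type interval for area $i$ is the direct interval.
\item[(b)] A finite non-area-specific estimator can make all Cox-type intervals valid only if $m\ge2p+5$. With equal leverages this condition is also sufficient.
\end{enumerate}}
\end{col}

\begin{remark}{\rm
Corollary \ref{c2}(a) shows that no estimator can free the Cox-type interval from a leverage restriction. With equal leverages, the condition $m>(p+4)/(1-h_i)$ of Yoshimori and Lahiri (2014) reads $m\ge2p+5$. The condition $m>p+4$ of Hirose (2017) is that of Corollary \ref{c1}(b). Both were introduced so that a particular adjusted likelihood has a maximum. They coincide with the thresholds for sharing any estimator.}
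\end{remark}

At the threshold of Corollary \ref{c1}(b), an estimator in closed form already serves every linear combination. Let $RSS=|K'y|^2$ be the ordinary residual sum of squares.

\begin{thm}\label{t3}{\rm
Let $m\ge p+5$. There is a constant $L_0$, depending only on $m-p$ and $\alpha$, such that for $L\ge L_0$ the estimator
\[
\hA=\frac{RSS+LD_{\max}}{m-p-4}
\]
makes $I_\ell(\hA)$ valid for every $\ell$. If the divisor is increased, then for every $L\ge0$ and every area, $I_i(\hA)$ is not valid.}
\end{thm}

This estimator shrinks little. Our second goal is to keep properties (i)--(v) with an efficient estimator. For $0<k<n/2$, let $\hA_k$ be the largest maximizer of $A^kL_{RE}(A)$ over $A>0$. The power $k=1$ was used by Li and Lahiri (2010) and Morris and Tang (2011). The power $k=(1+z^2)/4$ is the non-area-specific factor of Hirose (2017).

\begin{thm}\label{t4}{\rm
\begin{enumerate}
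\item[(1)] Let $k\ge2$, $\rho\ge1$ and $0<z_-\le z_+<\sqrt{4k-1}$. There is $n_0=n_0(k,\rho,z_-,z_+)$ with the following property. If $m-p\ge n_0$ and $D_{\max}/D_{\min}\le\rho$, then $I_\ell(\hA_k)$ is valid for every $X$, every $\ell$ and every $z\in[z_-,z_+]$.
\item[(2)] If $k<2$ and $m\ge p+3$, then for every design, area and level, $I_i(\hA_k)$ under-covers for all large $A$.
\item[(3)] If $k<(1+z^2)/4$, $p=0$ and all $D_i=1$, there is an $A>0$ at which $I_i(\hA_k)$ under-covers for all large $m$.
\end{enumerate}}
\end{thm}

The inequality $z^2<7$ holds at all levels up to 99.18\%. At these levels the smallest power that works is therefore
\[
\tilde L_{ad}(A)=A^2,
\]
which depends on neither the area, the design nor the level. Part (1) allows $p$ to grow with $m$.

\begin{remark}{\rm
For fixed $A/D_{\min}>0$, the expected length of $I_\ell(\hA_2)$ is $1+O(n^{-1})$ times that of the interval with $A$ known; see (\ref{u}). The guarantee costs some over-coverage. Under the conditions of Hirose (2017), the coverage expansion there (see also Sen et al.\ 2025, Remark 4.2) has leading error $z\phi(z)(7-z^2)B_i^2/\{2A^2{\rm tr}(V^{-2})\}$ for this factor. That expansion does not imply Theorem \ref{t4}(1). It breaks down when $A=O(m^{-1/2})$, and its leading term vanishes as $A\to\infty$.}
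\end{remark}

\section{Conclusion and Discussion}
For the plug-in interval, using one estimate of $A$ in all areas costs exactly two additional areas. Leverage plays no part in this threshold provided that $g_{2i}$ is included. When $m-p$ is large enough, the factor $A^2$ gives one fitted prior whose posterior intervals at the customary levels are each valid.

Some questions remain. We have not computed $L_0$ or $n_0$, and we report no simulations. In particular, we do not know whether $n_0=5$ suffices for $A^2$. Theorem \ref{t4} leaves open the case $k=(1+z^2)/4\ge2$. Theorem \ref{t2} proves only necessity when some $h_i\ge1/2$.

\appendix
\section{Proof of Theorems}

\subsection{Canonical form}
The notation of this subsection is used throughout. Other symbols are local to their subsections, and $C,c$ denote positive constants.

Rotating $K$ does not change (\ref{N}), so we take $K'DK=\Lambda={\rm diag}(\lambda_j)$, where $D_{\min}\le\lambda_j\le D_{\max}$. By R3, $\hA$ is a function of $w=K'y$. We have $w_j=\sqrt{A+\lambda_j}\,Z_j$ with $Z\sim N(0,I_n)$. Also $P=KH(A)K'$, where $H(A)=(AI+\Lambda)^{-1}$. For a target $\ell$, put
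\[
e=\frac{\ell'(y-\theta)}{\sqrt{\ell'D\ell}},\qquad
\gamma=\frac{K'D\ell}{\sqrt{\ell'D\ell}},\qquad
M(A)=1-\gamma'H(A)\gamma .
\]
Then $e\sim N(0,1)$, ${\rm Cov}(w,e)=\gamma$, $|\gamma|^2\le D_{\max}$ and $e\mid w\sim N(\gamma'H(A)w,M(A))$. The interval covers exactly when
\begin{equation}
|e-\gamma'H(\hA)w|\le z\sqrt{1-\chi}.\label{event}
\end{equation}
For $I_\ell$ we have $\chi=\gamma'H(\hA)\gamma$, and we put $d=|\gamma|^2$. For $I_i^{Cox}$ we have $\chi=D_i/(\hA+D_i)$, and we put $d=D_i$. For area $i$, both types satisfy $\gamma=\sqrt d\,v_i$ with their respective $v_i$. This lets us prove Theorems \ref{t1} and \ref{t2} together.

Put $a=(1+z^2)/4$ and, for $u\ge-1$,
\[
f(u,\mu)=\frac{\Phi(z\sqrt{1+u}+\mu)+\Phi(z\sqrt{1+u}-\mu)-2\Phi(z)}{z\phi(z)}.
\]
This function is bounded and even in $\mu$. Taylor's theorem near the origin, and boundedness away from it, give
\begin{gather}
|f-(u-au^2-\mu^2)|\le C(|u|^3+|u|\mu^2+\mu^4),\label{f1}\\
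|f-u|\le C(u^2+\mu^2),\qquad |f|\le C(|u|+\mu^2),\label{f2}
\end{gather}
uniformly for $z$ in compact subsets of $(0,\infty)$. If $M(A)>0$, conditioning on $w$ shows that $I_\ell$ has coverage $1-\alpha+z\phi(z)Ef(u,\mu)$, where
\begin{gather}
u=\frac{M(\hA)}{M(A)}-1=\sum_jt_j^2\delta_j,\qquad \mu=\sum_jt_j\delta_jZ_j,\label{umu}\\
\delta_j=\frac{\hA-A}{\hA+\lambda_j},\qquad t_j=\frac{\gamma_j}{\sqrt{(A+\lambda_j)M(A)}}.\notag
\end{gather}

\subsection{Theorems 1 and 2: necessity}
Rescale so that $D_{\max}=1$, and put $b=1/(\hA+1)$ and $q=1/(A+1)$. Suppose that the coverage is at least $1-\alpha$ for all $i\in G$ and $0<q\le q_0$, where $q_0\le1/3$. We must show that $b=0$ almost everywhere. Constants may depend on the design and on $\alpha$, but not on the numbers $L$ and $\varepsilon$ introduced below.

\medskip\noindent{\it Step 1: comparison with the direct interval.}
Fix an area, and write
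\begin{gather*}
\mu_0=\gamma'H(A)w,\quad t=\gamma'H(A)\gamma\le\tfrac12,\quad \hat\mu=\gamma'H(\hA)w,\\
\eta^2=\mu_0^2+t,\quad\hat\eta^2=\hat\mu^2+\chi .
\end{gather*}
Since $0<\lambda_j,D_i\le1$,
\begin{equation}
db\le\chi\le Cb,\quad \hat\mu=b\gamma'w+O(b^2|w|),\quad \mu_0=q\gamma'w+O(q^2|w|),\quad t\le Cq.\label{lin}
\end{equation}
Let $z\phi(z)\Delta$ be the conditional probability of (\ref{event}) given $w$, minus that of $|e|\le z$. We claim that
\begin{align}
\Delta&\le C\eta^2-c\min(\hat\eta^2,1),\label{D1}\\
\Delta&=2\mu_0\hat\mu-\hat\mu^2-\chi+O(\hat\eta^4+\hat\eta^2\eta^2+|\hat\mu|\eta^3).\label{D2}
\end{align}

Replacing the conditional variance $1-t$ by $1$ changes each probability by $O(t)$. Thus $\Delta=f(-\chi,\hat\mu-\mu_0)-f(0,\mu_0)+O(t)$. Now
\[
f(-\chi,s)\le\min\{f(-\chi,0),f(0,s)\}\le-c\min(\chi+s^2,1)
\]
and $(\hat\mu-\mu_0)^2\ge\hat\mu^2/2-\mu_0^2$. With (\ref{f2}), this proves (\ref{D1}).

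If $\eta,\hat\eta\le1/2$, then $\Delta$ is smooth and vanishes at $\hat\mu=\chi=0$. Hence
\[
\Delta=c_1\hat\mu+c_2\chi+c_3\hat\mu^2+c_4\hat\mu^3+c_5\hat\mu\chi+O(\hat\eta^4),
\]
with coefficients that are smooth in $(\mu_0,t)$. Changing the signs of both $\mu_0$ and $\hat\mu$ preserves $\Delta$. So $c_1,c_4,c_5$ are odd in $\mu_0$ and $c_2,c_3$ are even. By (\ref{f1}), $c_1=2\mu_0+O(\eta^3)$, both $c_2$ and $c_3$ are $-1+O(\eta^2)$, and $c_4,c_5=O(\eta)$. This gives (\ref{D2}). If $\eta$ or $\hat\eta$ exceeds $1/2$, (\ref{D2}) follows from $|\Delta|\le C\min(1,|\hat\mu|+\chi)$.

\medskip\noindent{\it Step 2: a family of priors.}
Let $N=N(G)$, $L\ge1$, $0<\varepsilon\le1$, $\nu=N/4+\varepsilon$ and $R=L+|w|^2$. Give $q\in(0,q_0]$ the possibly improper prior for which $(q,w)$ has joint density
\[
q^{\nu-1}\exp\{-(Lq+Q)/2\},\qquad Q=w'H(A)w=\sum_j\frac{qw_j^2}{1-(1-\lambda_j)q}.
\]
We have $\partial Q/\partial q\ge|w|^2$. Therefore the marginal density satisfies $m_\varepsilon(w)\le CR^{-\nu}$. Integrating the derivative of $q^{\nu+s}\exp\{-(Lq+Q)/2\}$ over $(0,q_0]$ gives a nonnegative number, so
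\begin{equation}
E[q^{s+1}\mid w]\le\frac{2(\nu+s)}{R}E[q^s\mid w],\qquad s\ge0.\label{post}
\end{equation}
In particular $E[\eta^4\mid w]\le CR^{-2}$. The hypothesis $N\ge2(n-2)$ gives $\nu+1\ge n/2+\varepsilon$, whence
\begin{equation}
\int R^{-1}m_\varepsilon(w)\,dw\le C\int(1+|w|^2)^{-n/2-\varepsilon}dw\le C/\varepsilon.\label{mass}
\end{equation}

\medskip\noindent{\it Step 3: the posterior gain in coverage.}
Take weights $\omega_i$ attaining (\ref{N}), and discard the areas of weight zero. Put
\[
\Gamma(w)=\sum_i\frac{\omega_i}{d_i}E[\Delta_i\mid w],\qquad W=\sum_i\omega_i(v_i'w)^2\le R-L.
\]
We show that, for a large $L$ not depending on $\varepsilon$,
\begin{equation}
\Gamma(w)\le(4\varepsilon^2-b)/R\quad\text{for all }w.\label{key}
\end{equation}
Let $T=\max_i\hat\eta_i^2$. By (\ref{D1}), $\Gamma\le C/R-c\min(T,1)$. Choose $C_1=(C+1)/c$ and $L\ge C_1$. If $T\ge C_1/R$, then $\Gamma\le-1/R$, and (\ref{key}) holds since $b\le1$.

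If $T<C_1/R$, then (\ref{lin}) gives $b\le C/R$ and $\hat\eta_i^2\le Cb$. The remainder in (\ref{D2}) then has posterior mean $O(b/R)$. So does the error made by replacing $\hat\mu$ and $\mu_0$ in (\ref{D2}) by their leading terms in (\ref{lin}). Using (\ref{post}) with $s=0$,
\begin{align*}
\Gamma&\le2bW\,E[q\mid w]-b^2W-Nb+Cb/R\\
&\le Nb\Big(\frac WR-1\Big)+\Big(\frac{4\varepsilon b}R-b^2\Big)W+\frac{Cb}R
\ \le\ \frac{4\varepsilon^2-(NL-C)b}{R}.
\end{align*}
This proves (\ref{key}) when $NL\ge C+1$.

\medskip\noindent{\it Step 4: conclusion.}
The direct interval is exact, so $E\Delta_i\ge0$ at each $q\le q_0$. By (\ref{D1}) and (\ref{mass}), the positive part of $\Delta_i$ is integrable under the joint density. We may therefore exchange the integrals, obtaining $\int\Gamma m_\varepsilon\,dw\ge0$. Since $m_\varepsilon\ge m_1>0$, (\ref{key}) and (\ref{mass}) give
\[
\int bR^{-1}m_1\,dw\le4\varepsilon^2\int R^{-1}m_\varepsilon\,dw\le C\varepsilon.
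\]
Letting $\varepsilon\to0$ shows that $b=0$ almost everywhere. \qed

\subsection{Theorems 1 and 2: sufficiency}
Again let $D_{\max}=1$, so that $|\gamma|^2\le d\le1$. Write $R(w)=L+|w|^2$ and $\partial_\gamma=\gamma'\nabla$.

\begin{lem}\label{l1}{\rm
Let $g>0$ be smooth, with $|\nabla^sg(w)|\le C_g(1+|w|^2)^{-1-s/2}$ for $0\le s\le4$. Put $b(w)=g(w/\sqrt L)/L$, $\hA=1/b$ and
\[
J(w)=2\partial_\gamma(b\,\gamma'w)-db-b^2(\gamma'w)^2.
\]
For $L\ge L_1$ and all $A\ge0$, the probability of (\ref{event}) is
\[
1-\alpha+z\phi(z)EJ(\sqrt AZ)+O\{d\,ER(\sqrt AZ)^{-2}\}.
\]
Here $L_1$ and the implied constant depend only on $n$, $\alpha$ and $C_g$.}
\end{lem}

\begin{proof}
Put $\psi(w)=\gamma'H(\hA)w=\sum_j\gamma_jw_jb/(1+\lambda_jb)$. For $s\le4$,
\[
|\nabla^s\psi|\le C\sqrt d\,R^{-(1+s)/2},\qquad|\nabla^s\chi|\le CdR^{-1-s/2}.
\]
The vector $\xi=w-\gamma e$ is independent of $e$. Fix $\xi$, and for $|t|\le1$ consider the equation
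\begin{equation}
x=t\psi(\xi+t\gamma x)+z\sqrt{1-t^2\chi(\xi+t\gamma x)}.\label{fix}
\end{equation}
For large $L$, the right side is $\frac12$-Lipschitz in $x$ and bounded by $z+1$. So there is a unique solution $x(t)$. The event (\ref{event}) is $-x(-1)\le e\le x(1)$, and its conditional probability is $\Phi(x(1))+\Phi(x(-1))-1$.

Put $\eta=\sqrt{d/R(\xi)}$. For $|x|\le z+1$, $R(\xi+t\gamma x)$ is comparable to $R(\xi)$. A partial derivative of the right side of (\ref{fix}), of total order at most four and of order $s$ in $t$, is thus $O(\eta^s)$. Implicit differentiation gives $x^{(s)}(t)=O(\eta^s)$ for $s\le4$, and
\[
x(0)=z,\qquad x'(0)=\psi(\xi),\qquad x''(0)=z(2\partial_\gamma\psi-\chi)(\xi).
\]
Expand $\Phi(x(t))$ about $t=0$. The odd terms cancel between $t=1$ and $t=-1$, so the conditional probability is
\[
1-\alpha+z\phi(z)(2\partial_\gamma\psi-\chi-\psi^2)(\xi)+O(\eta^4)
=1-\alpha+z\phi(z)J(\xi)+O\{dR(\xi)^{-2}\}.
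\]
Finally, $\xi$ is distributed as $\sqrt AZ+\zeta$, where $\zeta\sim N(0,\Lambda-\gamma\gamma')$ is independent of $Z$. We have $|\nabla^2J|\le CdR^{-2}$ and $R(w+\zeta)^{-1}\le2(1+|\zeta|^2)R(w)^{-1}$. A Taylor expansion in $\zeta$, whose linear term has mean zero, completes the proof.
\end{proof}

Suppose that $N(G)<2(n-2)$, so that $n\ge3$. Let $\omega$ range over probability vectors on $G$, and $\Sigma$ over positive semidefinite matrices of trace one. By the minimax theorem,
\[
\frac1{N(G)}=\min_\omega\lambda_{\max}\Big(\sum_i\omega_iv_iv_i'\Big)=\max_\Sigma\min_{i\in G}v_i'\Sigma v_i .
\]
An optimal $\Sigma$ is the second moment matrix of a symmetric distribution on its unit eigenvectors. Smoothing that distribution gives a smooth, positive, even function $F$ on the unit sphere such that, for $U=Z/|Z|$,
\[
EF(U)=1,\qquad\tau_i=E[F(U)(v_i'U)^2]>\frac1{2(n-2)}\quad(i\in G).
\]
Put $r(s)=s^{-1}\exp(-1/s)$, $g_1(w)=F(w/|w|)r(|w|^2)$ with $g_1(0)=0$, and $g_0(w)=1/(1+|w|^2)$. Both satisfy the derivative bounds of Lemma \ref{l1}. Define
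\[
T_ig(A)=E[g(\sqrt AZ)\{2(v_i'Z)^2-1\}],\qquad m_0(A)=Eg_0(\sqrt AZ).
\]

Since $sr(s)$ increases and $1/s$ decreases, Chebyshev's association inequality gives $E[|Z|^2r(A|Z|^2)]\ge(n-2)Er(A|Z|^2)$. Hence
\[
T_ig_1(A)\ge\{2(n-2)\tau_i-1\}Er(A|Z|^2)\ge0.
\]
Next, $T_ig_0(0)=2|v_i|^2-1>0$. This is the only use of $h_i<1/2$ for the Cox type. By continuity, $T_ig_0\ge cm_0$ on some $[0,A_0]$ with $A_0>0$. Also $T_ig_0\ge-m_0$ everywhere. For $A\ge A_0$ we have $Er(A|Z|^2)\ge c/A$ and $m_0(A)\le1/\{(n-2)A\}$. Thus, for a small $\kappa>0$, the function $g_2=g_1+\kappa g_0$ satisfies $T_ig_2\ge c_1m_0$ on $[0,\infty)$ for all $i\in G$, with $c_1>0$.

Apply Lemma \ref{l1} with $g=\varepsilon g_2$. Stein's identity gives $E\,\partial_\gamma(b\,\gamma'w)=E[b(\gamma'Z)^2]$ at $w=\sqrt AZ$. Since $g_2^2|w|^2\le Cg_0$,
\[
EJ(\sqrt AZ)\ge\frac dL(c_1\varepsilon-C\varepsilon^2)\,m_0(A/L)=d(c_1\varepsilon-C\varepsilon^2)\,ER(\sqrt AZ)^{-1}.
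\]
Fix $\varepsilon>0$ so that this is positive. As $R^{-2}\le R^{-1}/L$, it exceeds the remainder in Lemma \ref{l1} for all $A\ge0$ once $L$ is large. \qed

\subsection{Theorems 3 and 4 (2)}
Let $D_{\max}=1$, and take $b=(n-4)/R$ and $d=|\gamma|^2$ in Lemma \ref{l1}. Then
\[
J(w)=(n-4)\{|\gamma|^2/R-n(\gamma'w)^2/R^2\}.
\]
Its average over the directions of $w$ is $|\gamma|^2(n-4)L/R^2$. This dominates the remainder when $L\ge L_0(n,\alpha)$, which proves the first claim of Theorem \ref{t3}. The second follows from the next lemma.

\begin{lem}\label{l2}{\rm
Let $n\ge3$ and $c>0$, and suppose that $\hA-|w|^2/c$ is bounded. Then, with $\delta^0=1-c/|Z|^2$,
\begin{equation}
\lim_{A\to\infty}A\,Ef(u,\mu)=|\gamma|^2E[\delta^0-Z_1^2(\delta^0)^2]=|\gamma|^2\frac{c(n-4-c)}{n(n-2)}.\label{exact}
\end{equation}}
\end{lem}

\begin{proof}
For fixed $Z$, $\delta_j\to\delta^0$ and $\sqrt A\,t_j\to\gamma_j$. Since $|w|^2\le C(\hA+\lambda_j)$, we have $0<1-\delta_j\le C/|Z|^2$. So for large $A$, $A(|u|+\mu^2)\le C(|Z|^{-2}+|Z|^2)$, which is integrable. Now use (\ref{f1}), (\ref{f2}), dominated convergence, spherical symmetry and $E|Z|^{-2}=1/(n-2)$.
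\end{proof}

From now on, rescale so that $1\le\lambda_j\le\rho$. We have
\[
L_{RE}(A)\propto\prod_l(A+\lambda_l)^{-1/2}\exp\{-w'H(A)w/2\}.
\]
For $0<k<n/2$, $A^kL_{RE}(A)$ vanishes at $0$ and at $\infty$. So $\hA=\hA_k$ exists, depends only on the $w_l^2$, and solves
\begin{equation}
\sum_l\frac{w_l^2}{(\hA+\lambda_l)^2}=\sum_l\frac1{\hA+\lambda_l}-\frac{2k}{\hA}.\label{score}
\end{equation}
Multiplying by $\hA^2$ and using $\hA^2/(\hA+\lambda_l)\ge\hA-\rho$ gives $|w|^2\ge(n-2k)\hA-n\rho$. Equation (\ref{score}) also gives $|w|^2/(\hA+\rho)^2\le(n-2k)/(\hA+1)$. Together,
\begin{equation}
-\rho^2\le\hA-\frac{|w|^2}{n-2k}\le\frac{n\rho}{n-2k}.\label{crude}
\end{equation}
Lemma \ref{l2} with $c=n-2k$ proves Theorem \ref{t4}(2). \qed

\subsection{Theorem 4 (1) and (3)}
Constants now depend only on $k,\rho,z_-,z_+$. We write $U=O_*(s)$ if, for each integer $\nu\ge1$, $(E|U|^\nu)^{1/\nu}\le C_\nu s$ whenever $n\ge n_\nu$. Only finitely many $\nu$ are needed. Put
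\begin{gather*}
q_j=\frac{\lambda_j}{A+\lambda_j},\quad\bq_j=1-q_j,\quad q=\frac1{A+1},\quad\bq=1-q,\\
\sigma^2=\frac2{\sum_l(A+\lambda_l)^{-2}},\quad
Y=\frac\sigma2\sum_l\frac{Z_l^2-1}{A+\lambda_l},\quad
\varepsilon=\frac{\sigma^2}{A^2}.
\end{gather*}
Then $q_j\asymp q$, $\bq_j\asymp\bq$, $\varepsilon\asymp1/(n\bq^2)$, $EY=0$ and $EY^2=1$.

At $k=2$ the remainder in the next lemma carries a factor $q$. This is what controls the coverage as $A\to\infty$.

\begin{lem}\label{l3}{\rm
Let $k>0$. For all $A\ge0$, $\delta_j=O_*(n^{-1/2})$. If $\varepsilon\le1$, then
\begin{align}
\delta_j&=\bq_j\sqrt\varepsilon\,Y+O_*(\bq\varepsilon),\label{d1}\\
E[\delta_j-Z_j^2\delta_j^2]&=\bq_j\varepsilon(k-2\bq_j)+O\{\bq\varepsilon^{3/2}(q+|k-2|\bq)\}.\label{d2}
\end{align}}
\end{lem}

\begin{proof}
Fix $j$, and put $\delta=\delta_j$, $r=1-\delta\in(0,1/q_j)$ and $s_l=(\lambda_l-\lambda_j)/(A+\lambda_j)=O(q)$. For $0\le x\le1/q_j$ we have $1/\rho\le1+s_lx\le\rho$. Define
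\begin{gather*}
W(x)=\sum_l(1+s_lx)^{-2},\qquad c_l(x)=\frac{1+s_l}{(1+s_lx)^2W(x)},\\
\xi(x)=\sum_lc_l(x)(Z_l^2-1),\qquad\kappa(x)=\frac{2k}{(1-q_jx)W(x)}.
\end{gather*}
Multiplying (\ref{score}) by $(\hA+\lambda_j)/W(r)$ turns it into
\begin{equation}
\delta=r\xi(r)+\kappa(r).\label{eq}
\end{equation}

The $s$th derivative of $c_l$ is $O(q^s/n)$. Rosenthal's inequality gives $\xi^{(s)}(x)=O_*(q^sn^{-1/2})$ for each $x$. The same bound holds for the supremum over $x$, because
\[
\sup_x|\xi^{(s)}(x)|\le|\xi^{(s)}(0)|+\int_0^{1/q_j}|\xi^{(s+1)}(x)|\,dx.
\]
By (\ref{crude}), $r\le Cn/|Z|^2=O_*(1)$. If $\delta\le0$, (\ref{eq}) gives $|\delta|\le r\sup|\xi|$. If $\delta>0$, then $1-q_jr\ge\delta$, so $\delta\le\sup|\xi|+C/(n\delta)$. Hence $\delta=O_*(n^{-1/2})$, and by (\ref{eq}) also $\kappa(r)=O_*(n^{-1/2})$.

Now let $\varepsilon\le1$, and put $\eta=qn^{-3/2}\bq^{-2}\asymp q\bq\varepsilon^{3/2}$. Direct substitution gives
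\[
\xi_1:=\xi(1)=\frac{\sigma Y}{A+\lambda_j}=\bq_j\sqrt\varepsilon\,Y,\qquad
\kappa(1)=k\bq_j\varepsilon=\frac{2k}n+O\Big(\frac q{n\bq}\Big),
\]
and
\[
\kappa(r)-\kappa(1)=-\frac{q_j\delta}{\bq_j}\kappa(r)+\frac{2k}{\bq_j}\Big\{\frac1{W(r)}-\frac1{W(1)}\Big\}.
\]
The last term is $O_*(\eta)$. Using this identity once gives $\kappa(r)=O_*(1/(n\bq))$. Using it again gives $\kappa(r)=\kappa(1)+O_*(\eta)$. Then (\ref{eq}) yields $\delta=\xi_1+O_*(1/(n\bq))$, which is (\ref{d1}).

To retain the factor $q$, we compare $\delta$ with $\delta^0=1-(n-2k)/|Z|^2$. Put $\xi_0=|Z|^2/n-1$. Equation (\ref{eq}) gives exactly
\[
\delta-\delta^0=\frac n{|Z|^2}\Big[\kappa(r)-\frac{2k}n+r\{\xi(r)-\xi_0\}\Big].
\]
Since $c_l(1)=1/n+O(q/n)$, we have $\xi_1-\xi_0=O_*(qn^{-1/2})$. Moreover,
\[
\xi(r)=\xi_1-\xi_1\xi'(1)+O_*(\eta),\qquad rn/|Z|^2=1-\xi_1-\xi_0+O_*(1/(n\bq)).
\]
Therefore
\[
\delta-\delta^0=\kappa(1)-\frac{2k}n+(\xi_1-\xi_0)-\xi_1\xi'(1)-(\xi_1^2-\xi_0^2)+O_*(\eta).
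\]
Multiplying by $\delta+\delta^0=\xi_1+\xi_0+O_*(1/(n\bq))$ gives
\[
\delta^2-(\delta^0)^2=\xi_1^2-\xi_0^2+O_*(\eta).
\]

We take expectations. Because $c_l(1)=1/\{(1+s_l)W(1)\}$ and $\sum_lc_l(x)/(1+s_l)=1$ for all $x$, we have $E[\xi_1\xi'(1)]=2\sum_lc_l(1)c_l'(1)=0$. Also
\begin{gather*}
E[\xi_1^2-\xi_0^2]=\bq_j^2\varepsilon-2/n,\\
E[(Z_j^2-1)(\xi_1^2-\xi_0^2)]=8\{c_j(1)^2-n^{-2}\}=O(qn^{-2}).
\end{gather*}
By (\ref{exact}), $E[\delta^0-Z_j^2(\delta^0)^2]=(2k-4)/n+O(|k-2|n^{-2})$. Adding the terms,
\[
E[\delta-Z_j^2\delta^2]=\frac{2k-4}n+k\bq_j\varepsilon-\frac{2k}n-2\Big(\bq_j^2\varepsilon-\frac2n\Big)+O(\eta+|k-2|n^{-2}),
\]
which is (\ref{d2}).
\end{proof}

If $\gamma=0$, the interval is the direct one, so assume $\gamma\ne0$.

\medskip\noindent{\it The range $\varepsilon\le\varepsilon_0$.}
Let $\varepsilon\le1$, and put $\pi_j=t_j^2\bq_j$ and $\pi=\sum_j\pi_j$. Then
\[
\sum_j\frac{\pi_j}{q_j}=\frac{M(A)-M(0)}{M(A)}\le1.
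\]
Hence $\pi\le Cq$, and $\pi^2\le\sum_j\pi_jq_j$ by the Cauchy--Schwarz inequality. By (\ref{umu}) and (\ref{d1}),
\begin{equation}
u=\pi\sqrt\varepsilon\,Y+O_*(\pi\varepsilon).\label{u}
\end{equation}
In particular, the length ratio $\sqrt{1+u}$ has mean $1+O(\varepsilon)$.

Given the $Z_l^2$, the $\delta_j$ are fixed and the signs of the $Z_j$ are independent and symmetric. So $E\mu^2=\sum_jt_j^2E[Z_j^2\delta_j^2]$ and $E\mu^4\le3E(\sum_jt_j^2Z_j^2\delta_j^2)^2\le C\pi^2\varepsilon^2$. Now (\ref{f1}) and (\ref{d2}) give
\begin{equation}
Ef(u,\mu)=\varepsilon\Big\{\sum_j\pi_j(k-2\bq_j)-a\pi^2\Big\}+O\{\pi\varepsilon^{3/2}(q+|k-2|\bq)\}.\label{main}
\end{equation}
Under the hypotheses of part (1), the first expression in braces is at least
\[
\sum_j\pi_j\{(k-2)\bq_j+(k-a)q_j\}\ge c\pi\{q+(k-2)\bq\}.
\]
So there is $\varepsilon_0>0$ such that the coverage exceeds $1-\alpha$ whenever $\varepsilon\le\varepsilon_0$ and $n$ is large.

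In part (3) we have $\pi=q$, and that expression equals $q\{(k-2)\bq+(k-a)q\}$. It is negative for a small fixed $A>0$, and $\varepsilon\to0$ as $m\to\infty$. This proves part (3).

\medskip\noindent{\it The range $\varepsilon>\varepsilon_0$, including $A=0$.}
If part (1) were false, there would be a sequence of designs, targets, levels and values of $A$ in this range, with $n\to\infty$ and coverage below $1-\alpha$. Along it, $\tau=A/\sigma$ is bounded and $\sigma\asymp n^{-1/2}$. Put $T=\hA/\sigma$. By (\ref{crude}) and Lemma \ref{l3}, $T=O_*(1)$. Multiplying (\ref{eq}) by $(\hA+\lambda_j)/\sigma$ gives
\[
T-\tau=Y+o_p(1)+\{k+o_p(1)\}/T.
\]
Let $\vartheta=\sigma M'(A)/M(A)\in(0,\infty]$, where $M'(A)=\sum_j\gamma_j^2/(A+\lambda_j)^2\asymp|\gamma|^2$. Since $M$ is concave and nonnegative, $\tau\le1/\vartheta$. Pass to a subsequence on which $z$, $\tau$ and $\vartheta$ converge, the last possibly to $\infty$. By the central limit theorem, $T$ converges in law to the positive root $T_\infty$ of
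\begin{equation}
T_\infty-k/T_\infty=\tau_\infty+Y_\infty,\qquad Y_\infty\sim N(0,1).\label{lim}
\end{equation}
Lemma \ref{l3} and the symmetry of the signs give
\begin{gather*}
M(\hA)-M(A)=\sigma M'(A)\{T-\tau+O_*(\sigma)\},\\
E[\gamma'\{H(\hA)-H(A)\}w]^2=O\{\sigma^2M'(A)\}.
\end{gather*}
When $\vartheta<\infty$, these say that $u=\vartheta\{T-\tau+O_*(\sigma)\}$ and $E\mu^2=O(\vartheta\sigma)$. There are three cases.

If $\vartheta\to\infty$, then $\tau\to0$. After division by $\sigma M'(A)$, the squared prediction error tends to zero in mean, while $M(\hA)$ tends in law to $T_\infty>0$. The coverage tends to one.

If $\vartheta\to0$, then (\ref{f2}) and uniform integrability give $Ef(u,\mu)/\vartheta\to E[T_\infty-\tau_\infty]=kE[1/T_\infty]>0$.

If $\vartheta\to\vartheta_\infty\in(0,\infty)$, the coverage tends to $E\Psi(1+\vartheta_\infty(T_\infty-\tau_\infty))$, where $\Psi(x)=2\Phi(z\sqrt x)-1$ at the limiting $z$. This exceeds $\Psi(1)$ if $\tau_\infty=0$. If $\tau_\infty>0$, concavity of $\Psi$ bounds it below by
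\[
(1-\vartheta_\infty\tau_\infty)\Psi(1)+\vartheta_\infty\tau_\infty E\Psi(T_\infty/\tau_\infty),
\]
which exceeds $\Psi(1)$ by Appendix B.

Each case contradicts under-coverage along the sequence. \qed

\section{Proof of $E\Psi(T_\infty/\tau_\infty)>\Psi(1)$}
Let $k\ge\max(2,a)$ and $\tau=\tau_\infty>0$. By (\ref{lim}), $T_\infty/\tau$ has a density $g$ on $(0,\infty)$ with
\[
g(s)\propto\phi(\tau(s-1))\,\exp(-k/s)\,\big[(1+kv)\exp(-k^2v/2)\big],\qquad v=(\tau s)^{-2}.
\]
Since $k\ge2$, the bracket decreases in $v$ and so increases in $s$. Hence, for $0<x<1$,
\begin{equation}
\frac{g(1+x)}{g(1-x)}\ge\exp\Big(\frac{2kx}{1-x^2}\Big).\label{ratio}
\end{equation}

Put $l_+=\sqrt{1+x}-1$, $l_-=1-\sqrt{1-x}$, $s_+=1+tl_+$ and $s_-=\sqrt{1-x}+tl_-$. Then
\[
|\Psi(1\pm x)-\Psi(1)|=2zl_\pm\int_0^1\phi(zs_\pm)\,dt.
\]
Write $x=\sin2\varphi$ with $0<\varphi<\pi/4$, so that $\sqrt{1\pm x}=\cos\varphi\pm\sin\varphi$. Then
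\begin{gather*}
\log\frac{l_-}{l_+}=\log(\sec\varphi+\tan\varphi)\le\tan\varphi\le\frac{x}{2(1-x^2)},\\
s_+^2-s_-^2=x+4t(1-t)\sin\varphi\,(1-\cos\varphi)\le x+x^3\le\frac x{1-x^2}.
\end{gather*}
Therefore, by (\ref{ratio}) and $k\ge a$,
\[
\frac{\Psi(1)-\Psi(1-x)}{\Psi(1+x)-\Psi(1)}\le\exp\Big\{\frac{(1+z^2)x}{2(1-x^2)}\Big\}\le\frac{g(1+x)}{g(1-x)}.
\]
So the integral of $\{\Psi(s)-\Psi(1)\}g(s)$ over $(0,2)$ is nonnegative. Its integral over $(2,\infty)$ is positive. \qed

\section*{References}
\small
\begin{description}
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.} 22, 22--42.
\item Burris, K. and Hoff, P. (2020). Exact adaptive confidence intervals for small areas. {\it J. Surv. Stat. Methodol.} 8. arXiv:1809.09159.
\item Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. {\it Statist. Sci.} 27. arXiv:1203.4935.
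\item Cox, D. R. (1975). Prediction intervals and empirical Bayes confidence intervals. {\it J. Appl. Probab.} 12(S1), 47--55.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.} 74, 269--277.
\item Hirose, M. Y. (2016). Second-order unbiased naive estimator of mean squared error for EBLUP in small-area estimation. arXiv:1612.04025.
\item Hirose, M. Y. (2017). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. {\it Comput. Statist. Data Anal.} 116. arXiv:1607.04407.
\item Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In {\it Statistical Decision Theory and Related Topics IV}, Vol.~1. Springer.
\item Li, H. and Lahiri, P. (2010). An adjusted maximum likelihood method for solving small area estimation problems. {\it J. Multivariate Anal.} 101, 882--892.
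\item Lu, K. L. and Berger, J. O. (1989). Estimation of normal means: frequentist estimation of loss. {\it Ann. Statist.} 17, 890--906.
\item Morris, C. N. (1983). Parametric empirical Bayes inference: theory and applications. {\it J. Amer. Statist. Assoc.} 78, 47--55.
\item Morris, C. and Tang, R. (2011). Estimating random effects via adjustment for density maximization. {\it Statist. Sci.} 26. arXiv:1108.3234.
\item Qiu, Y., Zhang, L. and Liu, C. (2018). Exact and efficient inference for partial Bayes problems. arXiv:1802.04050.
\item Sen, A., Hirose, M. Y. and Lahiri, P. (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} 9, 1135--1151.
\item Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.} 42. arXiv:1407.0158.
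\end{description}

\end{document}
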